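\documentclass[reqno,a4paper]{amsart}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cpl}{\mathrm{Cpl}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\BT}{\mathrm{BT}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\title{Weak optimal transport and the continuity of Gangbo--McCann maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

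\begin{abstract}
The Ma--Trudinger--Wang condition singles out the costs whose optimal maps are continuous for all regular marginals. We solve the opposite problem and determine the marginals whose optimal maps are continuous for all smooth uniformly convex costs $\vt(x-y)$.

For smooth positive densities on $\R^d$, $d\ge2$, this happens if and only if classical and barycentric weak transport have the same value for every convex cost, in one of the two directions. In that case all the maps are smooth diffeomorphisms. The main step shows that whenever the Kantorovich potential is neither convex nor concave, a $C^1$-small change of the cost makes the optimal map discontinuous. As applications, two Gaussians have continuous optimal maps for all these costs exactly when their covariance matrices are comparable, and two different marginals with the same mean and variance never do.
\medskip

\emph{keywords:} weak optimal transport, Gangbo--McCann theorem, regularity of optimal maps, Ma--Trudinger--Wang condition, convex order
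\end{abstract}
\maketitle

\section{Introduction}

Whether an optimal transport map is continuous depends on both the cost and the marginals. Regularity theory usually fixes the cost. Ma, Trudinger and Wang \cite{MTW} found a fourth order condition on it which gives smooth maps between smooth positive densities on suitable domains. Loeper \cite{Lo} proved that without the weak form of this condition, some smooth densities have a discontinuous optimal map. The condition is restrictive: it fails for $|x-y|^p$ when $p>1$, $p\neq2$.

In this paper we fix the marginals and ask when they are regular for all convex costs. The answer comes from weak optimal transport. To state it, we recall the two transport problems involved.

Let $\mu,\nu\in\cP_1(\R^d)$, let $\cpl(\mu,\nu)$ be the set of their couplings, and write $(\pi_x)_x$ for the disintegration of a coupling $\pi$ with respect to $\mu$. For convex $\vt:\R^d\to\R$, the classical transport cost and the barycentric cost of Gozlan, Roberto, Samson and Tetali \cite{GRST} are
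\[
\OT_\vt(\mu,\nu)=\inf_{\pi\in\cpl(\mu,\nu)}\int\vt(x-y)\,d\pi,\qquad
\BT_\vt(\mu,\nu)=\inf_{\pi\in\cpl(\mu,\nu)}\int\vt(x-\mean(\pi_x))\,\mu(dx).
\]
Jensen's inequality gives $\BT_\vt\le\OT_\vt$. We write
\[
\mu\succeq\nu\quad:\Longleftrightarrow\quad \OT_\vt(\mu,\nu)=\BT_\vt(\mu,\nu)\ \text{ for every convex }\vt:\R^d\to\R .
\]

Beiglb\"ock, Pammer, Riess and Schrott derived a Gangbo--McCann--Strassen theorem from their fundamental theorem of weak optimal transport. We use the following part of it, where $\vt\Box\psi(x)=\inf_y\{\vt(x-y)+\psi(y)\}$.

\begin{theorem}[{\cite[Theorem 3.1]{BPRS}}]\label{thm:GMS}
If $\vt:\R^d\to\R$ is convex and $\vt(x-y)\le a(x)+b(y)$ for some $a\in L^1(\mu)$, $b\in L^1(\nu)$, then
\[
\BT_\vt(\mu,\nu)=\max\{\mu(\vt\Box\psi)-\nu(\psi):\psi\in L^1(\nu)\text{ convex and lsc}\}.
\]
\end{theorem}

Thus the two costs agree when the classical problem has a convex Kantorovich potential. The optimal map is then a proximal map, which is continuous for elementary reasons. We show that this is the only way in which continuity can hold for all costs.

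Let $\Theta$ be the set of all $\vt\in C^\infty(\R^d)$ such that $C^{-1}I\le D^2\vt\le CI$ for some $C>0$. For $\vt\in\Theta$ and absolutely continuous $\mu,\nu\in\cP_2(\R^d)$, the problem $\OT_\vt(\mu,\nu)$ has a unique optimizer, and it is induced by a map \cite{GM}. We call this map continuous (or smooth) if it has such a version.

\begin{theorem}[Main theorem]\label{thm:main}
Let $d\ge2$ and let $\mu,\nu\in\cP_2(\R^d)$ have smooth, strictly positive densities. The following are equivalent:
\begin{enumerate}[\upshape(i)]
\item For every $\vt\in\Theta$, the optimal map from $\mu$ to $\nu$ is continuous.
\item For every $\vt\in\Theta$, it is a $C^\infty$-diffeomorphism of $\R^d$.
\item $\mu\succeq\nu$ or $\nu\succeq\mu$.
\end{enumerate}
\end{theorem}

The restriction $d\ge2$ is needed, since on the line (i) and (ii) always hold. The hard implication is from (i) to (iii). It follows from a statement about a single cost. We write $\check\vt(z)=\vt(-z)$.

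\begin{theorem}\label{thm:tear}
Let $\mu,\nu$ be as in Theorem \ref{thm:main} and let $\vt\in\Theta$ satisfy
\begin{equation}\label{eq:strict}
\OT_\vt(\mu,\nu)>\max\{\BT_\vt(\mu,\nu),\BT_{\check\vt}(\nu,\mu)\}.
\end{equation}
Then for every $\eps>0$ there is $\beta\in C_c^\infty(\R^d)$ with $\|\beta\|_{C^1}<\eps$ and $\vt+\beta\in\Theta$ such that the optimal map for $\vt+\beta$ is discontinuous.
\end{theorem}

Condition \eqref{eq:strict} says exactly that the Kantorovich potential is neither convex nor concave, see Lemma \ref{lem:convex}.

\subsection{Applications of the main theorem}
The following results are proved in Section \ref{sec:appl}. The marginals are as in Theorem \ref{thm:main}.

\subsubsection{Contraction is necessary}
Caffarelli's theorem \cite{Ca} gives conditions under which the Brenier map is $1$-Lipschitz. Such a conclusion is necessary for continuity to be stable in the cost. If neither the Brenier map nor its inverse is $1$-Lipschitz, then there are costs in $\Theta$ with discontinuous optimal maps which are arbitrarily $C^1$-close to $|z|^2/2$ and equal to it outside a compact set. This applies to any two different marginals with the same mean and variance, however close to each other they are.

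\subsubsection{Gaussian marginals}
The optimal maps between two non-degenerate Gaussians are continuous for all $\vt\in\Theta$ if and only if the difference of the covariance matrices is positive or negative semidefinite.

\subsubsection{A description by couplings}
The relation $\succeq$ can be stated without costs. We have $\mu\succeq\nu$ if and only if for every coupling $(X,Y)$ of $\mu$ and $\nu$ there is a coupling $(X',Y')$ such that $X'-Y'$ is dominated by $\mathbb E[X-Y\,|\,X]$ in convex order. We do not know whether $\succeq$ can also be described by a pointwise condition on the densities.

\subsection{How the discontinuity arises}
Let $T$ be the optimal map. We add to the cost a thin ridge along a hyperplane $\{\ell\cdot z=t\}$. The transport can avoid the ridge if mass slips along the level sets of $x\mapsto\ell\cdot(x-Tx)$. The price of slipping is quadratic, while convexity of the cost limits how concave the top of the ridge can be. At a saddle point of the potential, there is a direction $\ell$ for which the admissible concavity exceeds the price. Mass then slips in opposite directions on the two sides of a level set, and the map tears. Section \ref{sec:saddle} makes this rigorous.

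Continuity for all nearby costs therefore forces the graph of the potential to have non-negative sectional curvature. By theorems of Sacksteder and Hartman--Nirenberg, the graph is convex or a cylinder. In Section \ref{sec:proofs} we exclude cylinders with the Borsuk--Ulam theorem.

\subsection{Related literature}
For costs that violate the Ma--Trudinger--Wang condition, De Philippis and Figalli \cite{DF} proved smoothness outside a closed null set; see \cite{OPR} for a variational approach. Full regularity is known for costs close to the quadratic one in $C^2$ or stronger norms, see Warren \cite{Wa} and Chen--Figalli \cite{CF}. Discontinuities are usually produced by adapting the marginals to the cost, as in \cite{Lo}, or by non-convex supports, see e.g.\ \cite{KM,MR}. In Theorem \ref{thm:tear} the marginals are prescribed and have full support. We are not aware of an earlier characterization of the marginals that are regular for all convex costs.

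For the quadratic cost, Gozlan and Juillet \cite{GJ} showed that $\OT=\BT$ if and only if the Brenier map is a contraction. The first part of Lemma \ref{lem:convex} is the same observation for general costs; for the real line see \cite{Sh}. Fathi, Gozlan and Prod'homme \cite{FGP} combined it with entropic regularization and Pr\'ekopa's theorem to reprove Caffarelli's theorem, see also \cite{CP,GS}. We adapt their method to obtain examples of pairs with $\mu\succeq\nu$.

In Section \ref{sec:saddle}, the layered perturbation is modelled on laminates from the calculus of variations. The use of energy estimates in place of a maximum principle is in the spirit of Goldman and Otto \cite{GO}.

\section{Potentials and barycentric costs}\label{sec:pot}

The aim of this section is to translate $\mu\succeq\nu$ into convexity of potentials, and to show that $C^1$ potentials without saddle points are smooth. The following assumption is in force for the rest of the paper.

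\begin{assumption}
We have $d\ge2$, and $\mu,\nu\in\cP_2(\R^d)$ have strictly positive densities $f_\mu,f_\nu\in C^\infty(\R^d)$.
\end{assumption}

\subsection{Optimal maps and potentials}
Let $\vt\in\Theta$. By Kantorovich duality \cite[Theorem 5.10]{Vi} there are potentials $\phi\in L^1(\mu)$, $\psi\in L^1(\nu)$ with
\begin{equation}\label{eq:pot}
\phi=\vt\Box\psi,\qquad \psi(y)=\sup_z\{\phi(y+z)-\vt(z)\},\qquad \OT_\vt(\mu,\nu)=\mu(\phi)-\nu(\psi).
\end{equation}
As $D^2\vt$ is bounded, $\phi$ is semiconcave and $\psi$ is semiconvex. Both are finite a.e., hence finite and locally Lipschitz everywhere. The function
\[
G(x,y):=\vt(x-y)-\phi(x)+\psi(y)
\]
is non-negative and vanishes on the support of the optimal plan. If $G(x,y)=0$, then $\nabla\vt(x-y)$ is a supergradient of $\phi$ at $x$ and a subgradient of $\psi$ at $y$. This has the following standard consequences.
\begin{enumerate}[(P1)]
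\item The optimal map is $T=\id-\nabla\vt^*\circ\nabla\phi$, and the potentials are unique up to a common constant. Outside a null set $T$ is invertible. Its inverse solves the \emph{reversed problem} $\OT_{\check\vt}(\nu,\mu)$, whose potentials are $(-\psi,-\phi)$.
\item If $T$ is continuous on an open set $U$, then $\phi\in C^1(U)$, and for $x\in U$ we have $G(x,y)=0$ if and only if $y=Tx$. If $U=\R^d$, then $T$ is proper, because $\psi$ is locally Lipschitz.
\item Put $H(x)=D^2\vt(x-Tx)$. By Alexandrov's theorem and the area formula, we have a.e.
\[
DT=I-H^{-1}D^2\phi,\qquad H-D^2\phi\ge0,\qquad \det DT=f_\mu/(f_\nu\circ T).
\]
\end{enumerate}

\begin{lemma}\label{lem:stab}
Let $\vt_n,\vt\in\Theta$ satisfy common Hessian bounds and $\|\vt_n-\vt\|_{C^1}\to0$. Then the optimal plans converge weakly. If $T$ is continuous near a compact set $K$, then
\[
\sup\{|y-Tx|:x\in K,\ G_n(x,y)=0\}\to0 .
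\]
\end{lemma}
\begin{proof}
Every limit of the optimal plans is optimal for $\vt$, so they converge to $(\id,T)_\#\mu$. Hence $T_n\to T$ and $\nabla\phi_n\to\nabla\phi$ in $\mu$-measure. Passing to subsequences, we may assume convergence a.e. For large $C$, the maps $C\,\id-\nabla\phi_n$ are gradients of convex functions. As they converge on a dense set, the subdifferentials converge locally uniformly on every open set on which the limit is continuous. If $G_n(x,y)=0$, then $x-y$ is the image under $\nabla\vt_n^*$ of a supergradient of $\phi_n$ at $x$. Since $\nabla\vt_n^*\to\nabla\vt^*$ uniformly, the claim follows.
\end{proof}

\subsection{Convex potentials}
Let $\Theta_+$ and $\Theta_-$ be the sets of $\vt\in\Theta$ for which $\phi$ is convex and concave, respectively. We equip $\Theta$ with the norm $\|\vt\|=\sup_z|\vt(z)|/(1+|z|^2)$.

\begin{lemma}\label{lem:convex}\
\begin{enumerate}[\upshape(i)]
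\item A cost $\vt\in\Theta$ belongs to $\Theta_+$ if and only if $\OT_\vt(\mu,\nu)=\BT_\vt(\mu,\nu)$. It belongs to $\Theta_-$ if and only if $\OT_\vt(\mu,\nu)=\BT_{\check\vt}(\nu,\mu)$.
\item The sets $\Theta_\pm$ are closed in $\Theta$.
\item We have $\mu\succeq\nu$ as soon as $\OT_\vt(\mu,\nu)=\BT_\vt(\mu,\nu)$ for all convex Lipschitz $\vt$.
\item We have $\mu\succeq\nu$ if and only if $\Theta=\Theta_+$, and $\nu\succeq\mu$ if and only if $\Theta=\Theta_-$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:pot}, $\phi$ is convex if and only if $\psi$ is. Applied to the reversed problem, this shows that $\phi$ is concave if and only if $-\psi$ is convex. So it suffices to treat $\Theta_+$.

(i) If $\psi$ is convex, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\vt(x-\mean(\pi_x))\ge\phi(x)-\psi(\mean(\pi_x))\ge\phi(x)-\pi_x(\psi)
\end{equation}
for every coupling $\pi$. Hence $\BT_\vt\ge\OT_\vt$. Conversely, suppose that the two values agree and let $\hat\psi$ be a maximizer in Theorem \ref{thm:GMS}. Then $\hat\phi=\vt\Box\hat\psi$ is a finite convex function, and $(\hat\phi,\hat\psi)$ is optimal for the classical dual problem. Therefore $\nabla\hat\phi(x)=\nabla\vt(x-Tx)=\nabla\phi(x)$ a.e., and $\phi$ is convex.

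(ii) Since $\mu,\nu\in\cP_2(\R^d)$, both $\OT_\vt$ and $\BT_\vt$ are Lipschitz in $\vt$ for $\|\cdot\|$.

(iii) Any convex $\vt$ is the increasing limit of convex Lipschitz functions $\vt_n$. Compactness of $\cpl(\mu,\nu)$ gives $\OT_\vt=\lim_n\OT_{\vt_n}=\lim_n\BT_{\vt_n}\le\BT_\vt$.

(iv) Every convex Lipschitz function is a $\|\cdot\|$-limit of elements of $\Theta$: mollify it and add a small multiple of $|z|^2$. Now use (i), (iii) and the continuity noted in (ii).
\end{proof}

\subsection{Potentials without saddle points}
We call a symmetric matrix \emph{semidefinite} if it is positive or negative semidefinite, and \emph{indefinite} otherwise.

\begin{lemma}\label{lem:smooth}
Let $\vt\in\Theta$. If $T$ is continuous and $D^2\phi(x)$ is semidefinite for a.e.\ $x$, then $\phi\in C^\infty(\R^d)$ and $T$ is a $C^\infty$-diffeomorphism of $\R^d$.
\end{lemma}
\begin{proof}
By (P3), at a.e.\ point the eigenvalues of $DT$ lie all in $[0,1]$ or all in $[1,\infty)$, and their product is $f_\mu/(f_\nu\circ T)$. Hence, locally, they lie in an interval $[c,1/c]$ with $0<c<1$.

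In particular $D^2\phi\le(1-c)H$ a.e. Fix $x_0$ and put $H_0=H(x_0)$. The function $H$ is continuous, and the singular part of the Hessian of a semiconcave function is non-positive. So $D^2\phi\le(1-c/2)H_0$ near $x_0$ in the sense of distributions. For $x,x'$ near $x_0$ we have
\[
\nabla\phi(x)-\nabla\phi(x')=\bar H\big((x-x')-(Tx-Tx')\big),
\]
where $\bar H$ is an average of $D^2\vt$ that is close to $H_0$. It follows that
\[
\langle\bar H(Tx-Tx'),x-x'\rangle\ge\tfrac c4\langle H_0(x-x'),x-x'\rangle .
\]
Thus $|Tx-Tx'|\ge c'|x-x'|$ near $x_0$. By invariance of domain, $T$ is a local homeomorphism. Being proper, it is a covering of $\R^d$, hence a homeomorphism, and $T^{-1}$ is locally Lipschitz. The eigenvalues of $D(T^{-1})$ are also locally bounded below. The same argument for the reversed problem shows that $T$ is locally Lipschitz.

Consequently $\phi\in C^{1,1}_{\rm loc}$, and it solves
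\[
\log\det(H-D^2\phi)=\log\det H+\log f_\mu-\log f_\nu\circ T\quad\text{a.e.}
\]
Both $H$ and the right-hand side are locally Lipschitz. Locally, $H-D^2\phi$ stays in a compact set of positive definite matrices. On this set $\log\det$ agrees with a concave uniformly elliptic operator, namely the infimum of its tangent planes there. A $C^{1,1}$ function solving such an equation a.e.\ is a viscosity solution. The Evans--Krylov theorem and Caffarelli's perturbation theorem \cite[Theorems 6.6 and 8.1]{CC} give $\phi\in C^{2,\alpha}_{\rm loc}$, and Schauder estimates give $\phi\in C^\infty$. Finally, $\det DT>0$ by (P3).
\end{proof}

\section{Saddle points and discontinuities}\label{sec:saddle}

We fix a function
\begin{equation}\label{eq:eta}
\eta\in C_c^\infty((-1,1)),\qquad \eta\ge0,\qquad \eta''\ge-1,\qquad \eta''(0)=-1,
\end{equation}
for instance a mollification of $\frac12(\frac14-r^2)_+$. The main result of this section is the following.

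\begin{theorem}\label{thm:saddle}
Let $\vt\in\Theta$. Suppose that $\phi$ is $C^\infty$ near $x_0$ and that $D^2\phi(x_0)$ is indefinite. Then there are $\ell\in\R^d$, $t\in\R$ and $\zeta\in C_c^\infty(\R^d)$ such that, for all sufficiently small $\delta>0$, the cost
\[
\vt_\delta(z)=\vt(z)+\delta^2\zeta(z)\,\eta\Big(\frac{\ell\cdot z-t}{\delta}\Big)
\]
belongs to $\Theta$ and its optimal map is discontinuous.
\end{theorem}

Note that $\|\vt_\delta-\vt\|_{C^1}=O(\delta)$. We first solve the problem that appears at scale $\delta$. Then we show that the true optimizer is close to this solution somewhere.

\subsection{The model problem}
Let $\Sigma=\{s\in\R^d:s_1=0\}$. For a positive definite matrix $M$ and $\ell\in\R^d$, consider the conditions
\begin{equation}\label{eq:cond}
\alpha:=\inf\{\langle M\xi,\xi\rangle:\xi\in\Sigma,\ \ell\cdot\xi=1\}<1,\qquad
0<\gamma:=\langle M^{-1}\ell,\ell-e_1\rangle<1 .
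\end{equation}
They are open in $(M,\ell)$. The \emph{model cost} is
\[
k(s,s')=\tfrac12\langle M(s-s'),s-s'\rangle+\eta(q(s,s')),\qquad q(s,s')=s_1'+\ell\cdot(s-s').
\]
It is unchanged when $s$ and $s'$ are translated by the same element of $\Sigma$.

\begin{lemma}\label{lem:model}
Assume \eqref{eq:cond}. There are $\xi\in\Sigma$ and functions $a,b,\tau:\R\to\R$ vanishing outside $(-1,1)$, with $a,b$ continuous and $\tau$ right-continuous and of bounded variation, such that
\[
F(s,s'):=k(s,s')-a(s_1)-b(s_1'),\qquad Ss:=s-\tau(s_1)\xi
\]
have the following properties.
\begin{enumerate}[\upshape(i)]
\item $F\ge0$, and $F(s,Ss)=0$ for all $s$. For a.e.\ $s$, the point $Ss$ is the only zero of $F(s,\cdot)$.
\item There is $K>0$ such that $F(s,s')=0$ implies $|s-s'|<K$ and $q(s,s')\neq0$.
\item Let $\bar s$ and $S^{-1}\bar s'$ lie in a ball $B$. If $\{(s,Ss):s\in B\}\cup\{(\bar s,\bar s')\}$ is $k$-cyclically monotone, then $F(\bar s,\bar s')=0$.
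\end{enumerate}
\end{lemma}

The map $S$ is a shear along $\Sigma$. In particular it is a bijection preserving Lebesgue measure.

\begin{proof}
Let $\xi$ attain the infimum in \eqref{eq:cond}. It is $M$-orthogonal to $\Sigma\cap\ell^\perp$. Let $n$ be the vector with $n_1=1$ that is $M$-orthogonal to $\Sigma$, and put $m=\langle Mn,n\rangle$ and $\theta=\ell\cdot n$. Testing against $n$, $\xi$ and $\Sigma\cap\ell^\perp$ shows that $M^{-1}\ell=\frac\theta mn+\frac1\alpha\xi$. Hence
\[
\gamma=\frac1\alpha-\frac{\theta(1-\theta)}m .
\]
Since $0<\alpha\gamma<1$, we obtain
\begin{equation}\label{eq:theta}
0<\theta<1,\qquad m-\alpha\theta(1-\theta)=m\alpha\gamma>0 .
\end{equation}

Define
\begin{equation}\label{eq:moreau}
\tilde\eta(r)=\min_{v\in\R}\big\{\tfrac\alpha2(v-r)^2+\eta(v)\big\},
\end{equation}
and let $r+\tau(r)$ be the largest minimizer. Every selection of minimizers is non-decreasing in $r$. So $r\mapsto r+\tau(r)$ is non-decreasing and right-continuous, and the minimizer is unique for all but countably many $r$. For $|r|\ge1$ we have $\tilde\eta(r)=\tau(r)=0$. We set $a=\theta\tilde\eta$ and $b=(1-\theta)\tilde\eta$.

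Write $s-s'=(s_1-s_1')n+u\xi+h$ with $u\in\R$ and $h\in\Sigma\cap\ell^\perp$, and put $r=\theta s_1+(1-\theta)s_1'$. Then $q(s,s')=r+u$ and
\[
k(s,s')=\tfrac m2(s_1-s_1')^2+\tfrac12\langle Mh,h\rangle+\tfrac\alpha2u^2+\eta(r+u).
\]
The function $\tilde\eta(r)-\frac\alpha2r^2$ is concave, so
\[
\tilde\eta(r)\ge a(s_1)+b(s_1')-\tfrac\alpha2\theta(1-\theta)(s_1-s_1')^2 .
\]
With \eqref{eq:theta} this yields
\[
F(s,s')\ge\tfrac{m\alpha\gamma}2(s_1-s_1')^2+\tfrac12\langle Mh,h\rangle+\big[\tfrac\alpha2u^2+\eta(r+u)-\tilde\eta(r)\big]\ge0,
\]
and the first inequality is an equality if $s_1=s_1'$. Thus $F(s,s')=0$ if and only if $s-s'=u\xi$ and $s_1+u$ is a minimizer in \eqref{eq:moreau} for $r=s_1$. This proves (i).

At a zero of $F$ we have $\frac\alpha2u^2\le\max\eta$. Moreover, the second order condition in \eqref{eq:moreau} gives $\eta''(q(s,s'))\ge-\alpha>-1=\eta''(0)$. This proves (ii).

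For (iii) we use chains, as in Rockafellar's construction of potentials. The mixed second derivatives of $k$ are bounded, so by (i)
\[
F(s,S\hat s)\le F(s,S\hat s)+F(\hat s,Ss)-F(s,Ss)-F(\hat s,S\hat s)\le C|s-\hat s|\,|Ss-S\hat s| .
\]
Let $\bar s=s^0,\dots,s^J=S^{-1}\bar s'$ be equally spaced on a segment. Cyclical monotonicity for $k$ is the same as for $F$. Applied to $(\bar s,\bar s')$ and the pairs $(s^j,Ss^j)$, it gives
\[
F(\bar s,\bar s')\le\sum_{j<J}F(s^j,Ss^{j+1})\le\frac CJ\sum_{j<J}|Ss^j-Ss^{j+1}| .
\]
The last sum is bounded in $J$ because $\tau$ has bounded variation. Let $J\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:saddle}}
Constants $C$ are independent of $\delta$ and of the radius $\rho$ introduced below.

\medskip
\emph{Step 1: The direction of the ridge.}
By (P3), $T$ is a smooth diffeomorphism near $x_0$. By (P2), $\psi(Tx)=\phi(x)-\vt(x-Tx)$ there, so $\psi$ is smooth near $Tx_0$. Put $z_0=x_0-Tx_0$. After a linear change of variables, applied to both marginals and the cost, we may assume that $D^2\vt(z_0)=I$ and
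\[
\Lambda:=DT(x_0)=I-D^2\phi(x_0)=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad 0<\lambda_1<1<\lambda_2 .
\]
There are $w_1,w_2>0$ with $w_1+w_2=w_1\lambda_1+w_2\lambda_2=1$. Choose $\ell=(\ell_1,\ell_2,0,\dots,0)$ with $\ell_i^2=w_i\sqrt{\lambda_i}$. By strict concavity of the square root,
\[
\sigma:=|\ell|^2=w_1\sqrt{\lambda_1}+w_2\sqrt{\lambda_2}<1 .
\]
The vector $\xi_0=\Lambda^{-1/2}\ell$ satisfies
\begin{equation}\label{eq:xi}
\ell\cdot\xi_0=1,\qquad (I-\Lambda)\ell\cdot\xi_0=0,\qquad\langle\Lambda\xi_0,\xi_0\rangle=\sigma .
\end{equation}

Let $0\le\zeta\le1$ be a cutoff function that equals $1$ near $z_0$ and is supported where $D^2\vt\ge\frac{1+\sigma}2I$. We have $D^2\vt_\delta=D^2\vt+\zeta\eta''\,\ell\otimes\ell+O(\delta)$. By \eqref{eq:eta}, $\vt_\delta\in\Theta$ for small $\delta$, with Hessian bounds independent of $\delta$.

\medskip
\emph{Step 2: Coordinates.}
The function $x\mapsto\ell\cdot(x-Tx)$ has gradient $(I-\Lambda)\ell\ne0$ at $x_0$. Hence there are smooth coordinates $s=s(x)$ on a neighbourhood $U$ of $x_0$ in which
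\[
s_1=\ell\cdot(x-Tx)-t\qquad\text{and}\qquad\mu\text{ is Lebesgue measure.}
\]
Indeed, complete $s_1$ to a chart and replace the last coordinate by a primitive of the density in that variable. The value of $t$, chosen below, only shifts $s_1$. To a point $y=Tx'\in T(U)$ we give the coordinates $s'=s(x')$. In these, $\nu$ is Lebesgue measure as well. Put
\[
g(s,s')=G(x,Tx'),\qquad Q(s,s')=\ell\cdot(x-Tx')-t,\qquad k_\delta=g+\delta^2\eta(Q/\delta).
\]
The functions $g$ and $Q$ are smooth, $g\ge0$, $g(s,s)=0$ and $Q(s,s)=s_1$.

For $p\in U$ let $M_p=D^2_{ss}g(p,p)$ and $\ell_p=\nabla_sQ(p,p)$. The numbers $\alpha,\gamma$ in \eqref{eq:cond} depend only on the quadratic form $M_p$ and the covectors $\ell_p$ and $ds_1$. So they can be computed in the original coordinates, where at $x_0$ these three objects are $\Lambda$, $\ell$ and $(I-\Lambda)\ell$. By \eqref{eq:xi} we get $\alpha\le\sigma$ and $\gamma=\langle\Lambda^{-1}\ell,\Lambda\ell\rangle=\sigma$. After shrinking $U$, we may therefore assume that $(M_p,\ell_p)$ satisfies \eqref{eq:cond} for all $p\in U$, and that on $U\times U$
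\[
\zeta(x-Tx')=1,\qquad g(s,s')\ge|s-s'|^2/C .
\]

By Lebesgue's differentiation theorem, for a.e.\ $t$ there is a constant $C$ with
\begin{equation}\label{eq:level}
\mu\big(\{x\in\R^d:|\ell\cdot(x-Tx)-t|\le\delta\}\big)\le C\delta\quad\text{for all }\delta>0 .
\end{equation}
We fix such a $t$ for which $\Sigma=\{s_1=0\}$ meets $U$. After a translation along $\Sigma$, the chart contains the closure of a ball $B_{3r}$ centered at $0$.

We record two estimates. Put
\[
e_\delta(s,s')=|s-s'|^2+\delta^2\,1_{\{|s_1|\le2\delta\}} .
\]
Let $p\in\Sigma\cap B_r$, and let $k,q$ be the model functions for $(M_p,\ell_p)$. If $|Q(s,s')|\le\delta$ or $|q(s,s')|\le\delta$, then $|s_1|\le\delta+C|s-s'|$, and hence $\delta^2\le Ce_\delta(s,s')$. As $\eta$ vanishes outside $(-1,1)$, it follows that
\begin{equation}\label{eq:grad}
|\nabla_{s'}k_\delta(s,s')|^2\le Ce_\delta(s,s')\qquad\text{for }s,s'\in B_{3r}.
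\end{equation}
For $\rho\le r$ and $s,s'\in B_\rho(p)$, Taylor's formula gives $|Q-q|\le C\rho|s-s'|$ and $|g-\frac12\langle M_p(s-s'),s-s'\rangle|\le C\rho|s-s'|^2$. Therefore
\begin{equation}\label{eq:freeze}
|k_\delta(s,s')-\delta^2k(s/\delta,s'/\delta)|\le C\rho\,e_\delta(s,s')\qquad\text{for }s,s'\in B_\rho(p).
\end{equation}

\medskip
\emph{Step 3: Energy bounds.}
Suppose, for a contradiction, that the optimal map $T_\delta$ for $\vt_\delta$ is continuous along a sequence $\delta\to0$. From now on $\delta$ is a small element of this sequence. Let $\psi_\delta$ be the second potential for $\vt_\delta$. Write $R_\delta$ for $T_\delta$ and $u_\delta$ for $\psi_\delta-\psi$, both in the coordinates of Step 2.

We apply Lemma \ref{lem:stab} to the problem and to the reversed problem. It shows that $R_\delta$ is defined on $B_{2r}$, that it converges there uniformly to the identity, and that all mass arriving in $B_r$ comes from $B_{2r}$. Hence
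\begin{equation}\label{eq:mp}
\int_{B_{2r}}f(R_\delta s)\,ds=\int f(s)\,ds\qquad\text{for integrable $f$ vanishing outside }B_r .
\end{equation}
By (P2), $T_\delta x$ minimizes $\vt_\delta(x-\cdot)+\psi_\delta$. In coordinates this gives
\begin{equation}\label{eq:min}
k_\delta(s,R_\delta s)+u_\delta(R_\delta s)\le k_\delta(s,s')+u_\delta(s')\qquad\text{for }s\in B_{2r},\ s'\in B_{3r}.
\end{equation}
In particular, the graph of $R_\delta$ is $k_\delta$-cyclically monotone.

Let $\pi$ and $\pi_\delta$ be the optimal plans. Since $\vt_\delta\ge\vt$, optimality of $\pi_\delta$ and \eqref{eq:level} yield
\[
\int G\,d\pi_\delta=\int\vt(x-y)\,d(\pi_\delta-\pi)\le\int(\vt_\delta-\vt)(x-y)\,d\pi\le C\delta^3 .
\]
Put $E_\delta(s)=e_\delta(s,R_\delta s)$. The lower bound on $g$ gives the first of the estimates
\begin{equation}\label{eq:energy}
\int_{B_{2r}}E_\delta\,ds\le C\delta^3,\qquad\int_{B_r}|\nabla u_\delta|^2\,ds\le C\delta^3 .
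\end{equation}
For the second, note that \eqref{eq:min} implies $\nabla u_\delta(R_\delta s)=-\nabla_{s'}k_\delta(s,R_\delta s)$ whenever the Lipschitz function $u_\delta$ is differentiable at $R_\delta s$. Then use \eqref{eq:grad} and \eqref{eq:mp}.

By \eqref{eq:energy} and Rellich's theorem, we can pass to a subsequence and add constants to the $u_\delta$ so that
\begin{itemize}
\item $\delta^{-3/2}u_\delta$ converges in $L^2(B_r)$ to some $w\in H^1(B_r)$;
\item the measures $\delta^{-3}E_\delta\,ds$ converge vaguely on $B_{2r}$ to a finite measure $\kappa$.
\end{itemize}
By Lemma \ref{lem:density} there is $p\in\Sigma\cap B_r$ such that, as $\rho\to0$,
\begin{equation}\label{eq:good}
\kappa(\bar B_\rho(p))=O(\rho^{d-1}),\qquad\int_{B_\rho(p)}|\nabla w|^2\,ds=o(\rho^{d-1}).
\end{equation}
We fix this $p$ and let $k,q,F,S,b,K$ be the objects of Lemma \ref{lem:model} for $(M_p,\ell_p)$. We write $F_\delta(s,s')=\delta^2F(s/\delta,s'/\delta)$ and $S_\delta s=\delta S(s/\delta)$. Note that $e_\delta(s,S_\delta s)\le CE_\delta(s)$.

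\medskip
\emph{Step 4: A Caccioppoli inequality.}
We claim that
\begin{equation}\label{eq:cacc}
\limsup_{\delta\to0}\ \delta^{-3}\int_{B_{\rho/4}(p)}F_\delta(s,R_\delta s)\,ds=o(\rho^{d-1})\qquad\text{as }\rho\to0 .
\end{equation}
Fix $\rho$ with $B:=B_\rho(p)\subset B_r$. Let $\delta$ be so small that $R_\delta$ and $S_\delta$ move points by less than $\rho/2$. Let $\bar w$ be the mean of $w$ on $B$, and put
\[
v_\delta(s')=u_\delta(s')+\delta^2b(s_1'/\delta)-\delta^{3/2}\bar w .
\]
Then $\delta^{-3/2}v_\delta\to w-\bar w$ in $L^2(B)$.

For $s\in B_{\rho/2}(p)$, take $s'=S_\delta s$ in \eqref{eq:min} and apply \eqref{eq:freeze} to both sides. Since $F_\delta(s,S_\delta s)=0$, we get
\begin{equation}\label{eq:pointwise}
F_\delta(s,R_\delta s)\le v_\delta(S_\delta s)-v_\delta(R_\delta s)+C\rho E_\delta(s).
\end{equation}
Let $0\le\chi\le1$ be supported in $B_{\rho/2}(p)$, with $\chi=1$ on $B_{\rho/4}(p)$ and $|\nabla\chi|\le C/\rho$. Both maps $P=R_\delta$ and $P=S_\delta$ satisfy \eqref{eq:mp}. Hence, by the Cauchy--Schwarz inequality,
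\begin{align*}
\Big|\int\chi(s)v_\delta(Ps)\,ds-\int\chi v_\delta\,ds\Big|
&=\Big|\int_{B_{2r}}(\chi(s)-\chi(Ps))\,v_\delta(Ps)\,ds\Big|\\
&\le\frac C\rho\,\|v_\delta\|_{L^2(B)}\Big(\int_BE_\delta\,ds\Big)^{1/2}.
\end{align*}
We multiply \eqref{eq:pointwise} by $\chi$ and integrate. The two terms $\int\chi v_\delta$ cancel, and $F_\delta\ge0$, so
\[
\int_{B_{\rho/4}(p)}F_\delta(s,R_\delta s)\,ds\le\frac C\rho\,\|v_\delta\|_{L^2(B)}\Big(\int_BE_\delta\,ds\Big)^{1/2}+C\rho\int_BE_\delta\,ds .
\]
By Poincar\'e's inequality for $w$, the left-hand side of \eqref{eq:cacc} is at most
\[
C\|\nabla w\|_{L^2(B)}\,\kappa(\bar B)^{1/2}+C\rho\,\kappa(\bar B).
\]
This is $o(\rho^{d-1})$ by \eqref{eq:good}.

\medskip
\emph{Step 5: Blow-up.}
Let $L=2K+3$. For $\delta$ small compared to $\rho$, the ball $B_{\rho/4}(p)$ contains at least $(\rho/\delta)^{d-1}/C$ disjoint balls of radius $L\delta$ centered on $\Sigma$. Choose the one that contributes least to \eqref{eq:cacc}, and let first $\delta$ and then $\rho$ tend to $0$. This gives $\delta_n\to0$ and $p_n\in\Sigma$ with $p_n\to p$ such that the continuous maps
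\[
R_ns:=\frac{R_{\delta_n}(p_n+\delta_ns)-p_n}{\delta_n}\qquad\text{satisfy}\qquad\int_{B_L}F(s,R_ns)\,ds\to0 .
\]
The function $F(s,\cdot)$ is continuous and coercive. By Lemma \ref{lem:model}(i), $R_n\to S$ a.e.\ on $B_L$ along a subsequence. The graph of $R_n$ is cyclically monotone for the cost $\delta_n^{-2}k_{\delta_n}(p_n+\delta_ns,p_n+\delta_ns')$. By \eqref{eq:freeze}, these costs converge to $k$ locally uniformly.

Pick $s^\pm\in B_2$ with $\pm s_1^\pm>1$ and $R_ns^\pm\to Ss^\pm=s^\pm$. Then $q(s^\pm,R_ns^\pm)\to s_1^\pm$. Let $n$ be large. Either $|R_ns-s|$ takes the value $K$ on the segment $[s^-,s^+]$, or it stays below $K$ there. In the second case we use that $q(s,R_ns)$ changes sign on the segment. By continuity of $R_n$, in both cases there is $s_n\in[s^-,s^+]$ with $|R_ns_n-s_n|\le K$ such that
\[
|R_ns_n-s_n|=K\qquad\text{or}\qquad q(s_n,R_ns_n)=0 .
\]
Along a further subsequence, $(s_n,R_ns_n)\to(\bar s,\bar s')$. Lemma \ref{lem:model}(ii) gives $F(\bar s,\bar s')>0$.

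On the other hand, the limits of sequences of points on the graphs of $R_n|_{B_L}$ form a closed, $k$-cyclically monotone set. It contains $(\bar s,\bar s')$, and it contains $(s,Ss)$ for a.e.\ $s\in B_L$. By right-continuity of $\tau$, it contains $(s,Ss)$ for all $s\in B_L$. Since $|\bar s|\le2$ and $|S^{-1}\bar s'|\le2+2K<L$, Lemma \ref{lem:model}(iii) gives $F(\bar s,\bar s')=0$. This contradiction proves Theorem \ref{thm:saddle}. \qed

\section{Proof of the main theorem}\label{sec:proofs}

We now pass from the local statement of Theorem \ref{thm:saddle} to global convexity.

\subsection{Proof of Theorem \ref{thm:tear}}
Suppose that the conclusion fails for some $\eps$. Then the optimal map $T_\beta$ for $\vt+\beta$ is continuous for every $\beta$ in
\[
\mathcal B=\{\beta\in C_c^\infty(\R^d):\vt+\beta\in\Theta,\ \|\beta\|_{C^1}<\eps\}.
\]
By \eqref{eq:strict} and Lemma \ref{lem:convex}, we can decrease $\eps$ so that none of the potentials $\phi_\beta$, $\beta\in\mathcal B$, is convex or concave.

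\medskip
\emph{Step 1: All the potentials are cylindrical.}
Let $\beta\in\mathcal B$ and let $Y$ be an open ball. By (P2), $X=T_\beta^{-1}(Y)$ is open and bounded. The map $T_\beta$ is optimal from $\mu|_X$ to $\nu|_Y$, so Theorem \ref{thm:DF} applies. As $Y$ is arbitrary, $\phi_\beta$ is smooth on an open set of full measure.

If $D^2\phi_\beta$ were indefinite at a point of this set, Theorem \ref{thm:saddle} for the cost $\vt+\beta$ would produce an element of $\mathcal B$ with a discontinuous optimal map. So $D^2\phi_\beta$ is semidefinite a.e. By Lemma \ref{lem:smooth}, $\phi_\beta$ is smooth on $\R^d$, and thus its Hessian is semidefinite everywhere. Theorem \ref{thm:Sa} gives
\begin{equation}\label{eq:cyl}
\phi_\beta(x)=p_\beta\cdot x+h_\beta(e_\beta\cdot x)
\end{equation}
with a unit vector $e_\beta$ and a non-affine function $h_\beta$. By (P1), the displacement has the form
\[
Z_\beta(x):=x-T_\beta x=z_\beta(e_\beta\cdot x)
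\]
for a smooth non-constant curve $z_\beta$.

\medskip
\emph{Step 2: The direction determines the map.}
Write $e=e_\beta$. We have $e\cdot T_\beta x=j(e\cdot x)$, where $j(r)=r-e\cdot z_\beta(r)$. Moreover $j'(e\cdot x)=\det DT_\beta(x)>0$. So $j$ is the increasing rearrangement between the marginals of $\mu$ and $\nu$ in direction $e$, and it depends only on $e$.

For a.e.\ $r$, translation by $-z_\beta(r)$ maps the conditional law of $\mu$ on $\{e\cdot x=r\}$ to the conditional law of $\nu$ on $\{e\cdot y=j(r)\}$. No probability measure is invariant under a non-zero translation, so $z_\beta$ also depends only on $e$. The sign of $e_\beta$ in \eqref{eq:cyl} is arbitrary. We conclude that $e_\beta=\pm e_{\beta'}$ implies $T_\beta=T_{\beta'}$.

\medskip
\emph{Step 3: There are too few directions.}
Let $N=d^2+1$. Choose distinct points $z^0,\dots,z^N$ in the range of $Z_0$, and a unit vector $e^\perp$ orthogonal to $e_0$. Choose $\beta_1,\dots,\beta_N\in C_c^\infty(\R^d)$ with $\nabla\beta_i(z^i)=e^\perp$ and $\nabla\beta_i(z^l)=0$ for $l\ne i$. For $a\in\R^N$ put $\beta^a=\sum_ia_i\beta_i$. For small $a$ this is an element of $\mathcal B$.

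Take $\chi\in C_c^\infty(\R^d)$ with $\int\chi\,DZ_0\,dx\neq0$, and set
\[
A(a)=\int\chi\,DZ_{\beta^a}\,dx=-\int(x-y)\otimes\frac{\nabla\chi(x)}{f_\mu(x)}\,d\pi_a(x,y)\in\R^{d\times d},
\]
where $\pi_a$ is the optimal plan for $\vt+\beta^a$. The integrand is continuous and grows at most linearly, so $A$ is continuous by Lemma \ref{lem:stab}. Hence $A\ne0$ on a small sphere around $0\in\R^N$. By the Borsuk--Ulam theorem, there is $a$ on this sphere with $A(a)=A(-a)$.

The rows of $A(a)$ are multiples of $e_{\beta^a}$, so $e_{\beta^a}=\pm e_{-\beta^a}$. By Step 2, the costs $\vt+\beta^a$ and $\vt-\beta^a$ have the same optimal map. This map is then optimal for their average $\vt$. Thus $Z_{\beta^a}=Z_0$, and so $e_{\beta^a}=\pm e_0$. By (P1) and \eqref{eq:cyl}, the function
\[
e^\perp\cdot\nabla\beta^a(Z_0(x))=e^\perp\cdot\big(\nabla\phi_{\beta^a}(x)-\nabla\phi_0(x)\big)
\]
is constant. It equals $0$ where $Z_0(x)=z^0$, and it equals $a_i$ where $Z_0(x)=z^i$. Hence $a=0$, a contradiction. \qed

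\subsection{Proof of Theorem \ref{thm:main}}
Clearly (ii) implies (i).

Assume (i). By Theorem \ref{thm:tear} and Lemma \ref{lem:convex}, the convex set $\Theta$ is the union of the closed sets $\Theta_+$ and $\Theta_-$. If they are disjoint, then one of them is all of $\Theta$ by connectedness, and Lemma \ref{lem:convex}(iv) gives (iii). Otherwise some potential is affine, so $\nu$ is the image of $\mu$ under a translation $x\mapsto x-z$. Then Jensen's inequality gives $\BT_\vt\ge\vt(z)\ge\OT_\vt$ for all convex $\vt$, and (iii) holds again.

Assume $\mu\succeq\nu$ and let $\vt\in\Theta$. By Lemma \ref{lem:convex}, the semiconcave function $\phi$ is convex, hence $C^1$. So $T$ is continuous, and Lemma \ref{lem:smooth} shows that it is a smooth diffeomorphism. If $\nu\succeq\mu$, apply this to the reversed problem. Thus (iii) implies (ii). \qed

\section{Applications}\label{sec:appl}

\subsection{Contraction is necessary}

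\begin{corollary}\label{cor:contr}\
\begin{enumerate}[\upshape(i)]
\item If neither the Brenier map from $\mu$ to $\nu$ nor its inverse is $1$-Lipschitz, then the conclusion of Theorem \ref{thm:tear} holds for $\vt(z)=|z|^2/2$. This is the case if $\tr\Cov(\mu)=\tr\Cov(\nu)$ and $\nu$ is not a translate of $\mu$.
\item If $\mu\succeq\nu$, then $\Cov(\nu)\le\Cov(\mu)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $H$ be positive definite, $|z|_H^2=\langle Hz,z\rangle$ and $\vt=\frac12|\cdot|_H^2$. If $\phi$ is convex, then $0\le D^2\phi\le H$. So $T=\id-H^{-1}\nabla\phi$ is $1$-Lipschitz for $|\cdot|_H$, and
\[
2\tr(H\Cov(\nu))=\iint|Tx-Tx'|_H^2\,d\mu\,d\mu\le\iint|x-x'|_H^2\,d\mu\,d\mu=2\tr(H\Cov(\mu)).
\]
If $\mu\succeq\nu$, this holds for every $H$, which gives (ii).

Now let $H=I$. If $\phi$ is convex, $T$ is $1$-Lipschitz. If $\phi$ is concave, the same holds for $T^{-1}$. This gives the first claim of (i). Equality in the display makes $T$ an isometry with $0\le DT\le I$, that is, a translation. The same holds for the reversed problem, and the second claim follows.
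\end{proof}

\subsection{Gaussian marginals}
To complete the Gaussian case we need pairs with $\mu\succeq\nu$. The hypothesis of Caffarelli's theorem provides them. The proof follows the method of \cite{FGP}, with $e^{-\vt(x-y)/\eps}$ in place of the Gaussian kernel.

\begin{lemma}\label{lem:logconcave}
Let $f_\mu=e^{-V}$ and $f_\nu=e^{-W}$, where $D^2V\le A\le D^2W$ for a constant positive definite matrix $A$. Then $\mu\succeq\nu$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:convex}(iii) it suffices to consider a convex $L$-Lipschitz cost $\vt$. For $\eps>0$ put
\[
\mathsf P\psi(x)=-\eps\log\int e^{-(\vt(x-y)+\psi(y))/\eps}\,\nu(dy),\qquad
\mathsf Q\phi(y)=\eps\log\int e^{(\phi(x)-\vt(x-y))/\eps}\,\mu(dx).
\]
Let $\mathcal K$ be the set of $L$-Lipschitz functions $\psi$ such that $\psi(0)=0$ and $\psi+\eps W$ is convex. It is non-empty, convex, and compact for locally uniform convergence.

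Let $\psi\in\mathcal K$. As $\nu$ has Gaussian tails, $\phi=\mathsf P\psi$ is finite and $L$-Lipschitz. It is convex by Pr\'ekopa's theorem. Jensen's inequality gives
\begin{equation}\label{eq:upper}
\phi(x)-\vt(x-y)\le L|y|+2L\int|y'|\,\nu(dy'),
\end{equation}
so $\mathsf Q\phi$ is finite and $L$-Lipschitz. Moreover,
\[
\mathsf Q\phi(y)+\eps W(y)=\eps\log\int\exp\Big(\frac{\phi(y+z)-\vt(z)}\eps+W(y)-V(y+z)\Big)\,dz .
\]
The exponent is convex in $y$, so this function is convex by H\"older's inequality.

Thus $\psi\mapsto\mathsf{QP}\psi-\mathsf{QP}\psi(0)$ maps $\mathcal K$ into itself. It is continuous by dominated convergence. By the Schauder--Tychonoff theorem it has a fixed point $\psi_\eps$. Put $\phi_\eps=\mathsf P\psi_\eps$. The measure
\[
\pi_\eps=e^{(\phi_\eps(x)-\psi_\eps(y)-\vt(x-y))/\eps}\,\mu\otimes\nu
\]
has first marginal $\mu$, and its second marginal is a multiple of $\nu$. Hence it is a coupling. Its relative entropy with respect to $\mu\otimes\nu$ is non-negative, so
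\[
\OT_\vt(\mu,\nu)\le\int\vt(x-y)\,d\pi_\eps\le\mu(\phi_\eps)-\nu(\psi_\eps).
\]

This inequality and \eqref{eq:upper} bound $\phi_\eps(0)$ from both sides. Along a sequence $\eps\to0$, the pair $(\phi_\eps,\psi_\eps)$ therefore converges locally uniformly to a pair $(\phi,\psi)$, with $\psi$ convex and $\OT_\vt\le\mu(\phi)-\nu(\psi)$. Since $\nu$ has full support, $\phi_\eps=\mathsf P\psi_\eps$ gives $\phi\le\vt\Box\psi$ in the limit. Now \eqref{eq:jensen} yields $\mu(\phi)-\nu(\psi)\le\BT_\vt$.
\end{proof}

\begin{corollary}
Let $\mu,\nu$ be non-degenerate Gaussians on $\R^d$, $d\ge2$. If $\Cov(\mu)-\Cov(\nu)$ is semidefinite, then the optimal map is a smooth diffeomorphism for every $\vt\in\Theta$. Otherwise it is discontinuous for some $\vt\in\Theta$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:logconcave} and Corollary \ref{cor:contr}(ii), $\mu\succeq\nu$ if and only if $\Cov(\nu)\le\Cov(\mu)$. Apply Theorem \ref{thm:main}.
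\end{proof}

If the covariances are far from comparable, the discontinuity occurs already for power costs.

\begin{example}
Let $p>2$, and let $\mu,\nu$ be centered Gaussians on $\R^2$ with covariances $\operatorname{diag}(1,\eps)$ and $\operatorname{diag}(\eps,1)$. The optimal map for $|x-y|^p$ is unique, hence odd. If it is continuous, then $(0,0)$ lies in the support of the optimal plan. Cyclical monotonicity then gives $|x-y|^p\le|x|^p+|y|^p$ on the support. But any limit of the plans as $\eps\to0$ is concentrated on pairs of non-zero orthogonal vectors, and for these the inequality fails. So the optimal map is discontinuous for small $\eps$.\hfill$\diamond$
\end{example}

\subsection{A description by couplings}

\begin{proposition}
We have $\mu\succeq\nu$ if and only if for every coupling $(X,Y)$ of $\mu$ and $\nu$ there is a coupling $(X',Y')$ such that $X'-Y'$ is dominated by $\mathbb E[X-Y\,|\,X]$ in convex order.
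\end{proposition}
\begin{proof}
The coupling property gives $\OT_\vt\le\BT_\vt$ directly. Conversely, let $\mu\succeq\nu$ and let $\rho$ be the law of $\mathbb E[X-Y\,|\,X]$. Let $\vt$ range over the convex $1$-Lipschitz functions. The minimax theorem on the compact convex set $\cpl(\mu,\nu)$ gives
\[
\min_{\pi'}\,\sup_\vt\Big(\int\vt(x-y)\,d\pi'-\rho(\vt)\Big)=\sup_\vt\big(\OT_\vt-\rho(\vt)\big)=\sup_\vt\big(\BT_\vt-\rho(\vt)\big)\le0 .
\]
A minimizer $\pi'$ is the required coupling.
\end{proof}

\appendix
\section{Auxiliary results}

We state the results from regularity theory, differential geometry and measure theory used above. The first is the partial regularity theorem \cite[Theorem 1.3]{DF} in the case of our costs, which are smooth, twisted and non-degenerate.

\begin{theorem}[De Philippis--Figalli]\label{thm:DF}
Let $X,Y\subset\R^d$ be bounded open sets carrying smooth probability densities that are bounded away from $0$ and $\infty$. Let $\vt\in\Theta$. Then the optimal map for $\vt(x-y)$ is $C^\infty$ on an open subset of $X$ of full measure.
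\end{theorem}

Sacksteder \cite{Sa} proved that a complete connected smooth hypersurface of $\R^{d+1}$, $d\ge2$, whose sectional curvatures are non-negative and not all zero, is the boundary of a convex set. Hartman and Nirenberg \cite{HN} proved that if they are all zero, the hypersurface is a cylinder over a plane curve. An entire graph is complete. By the Gauss equation, its sectional curvatures are non-negative wherever the Hessian is semidefinite. This gives the following statement.

\begin{theorem}[Sacksteder, Hartman--Nirenberg]\label{thm:Sa}
Let $d\ge2$ and $\phi\in C^\infty(\R^d)$, and suppose that $D^2\phi(x)$ is semidefinite for every $x$. Then $\phi$ is convex, or concave, or of the form $\phi(x)=p\cdot x+h(e\cdot x)$ with $p\in\R^d$, a unit vector $e$ and $h\in C^\infty(\R)$.
\end{theorem}

For the last statement see \cite[Theorem 2.56]{AFP} and \cite[Section 2.4.3]{EG}.

\begin{lemma}\label{lem:density}
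Let $\kappa$ be a finite measure on $\R^d$ and let $f\in L^1(\R^d)$. For $\mathcal H^{d-1}$-a.e.\ $p$ we have $\kappa(\bar B_\rho(p))=O(\rho^{d-1})$ and $\int_{B_\rho(p)}|f|\,dx=o(\rho^{d-1})$ as $\rho\to0$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{AFP} L.~Ambrosio, N.~Fusco, D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BPRS} M.~Beiglb\"ock, G.~Pammer, L.~Riess, S.~Schrott. The fundamental theorem of weak optimal transport. arXiv preprint, January 2025.

\bibitem{Ca} L.~A.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.

\bibitem{CC} L.~A.~Caffarelli, X.~Cabr\'e. \emph{Fully Nonlinear Elliptic Equations}. American Mathematical Society, 1995.

\bibitem{CF} S.~Chen, A.~Figalli. Stability results on the smoothness of optimal transport maps with general costs. \emph{J. Math. Pures Appl.} 106, 2016.

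\bibitem{CP} S.~Chewi, A.-A.~Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.} 361, 2023.

\bibitem{DF} G.~De Philippis, A.~Figalli. Partial regularity for optimal transport maps. \emph{Publ. Math. IH\'ES} 121, 2015.

\bibitem{EG} L.~C.~Evans, R.~F.~Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{FGP} M.~Fathi, N.~Gozlan, M.~Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. \emph{Calc. Var. Partial Differential Equations} 59, 2020.

\bibitem{GM} W.~Gangbo, R.~J.~McCann. The geometry of optimal transportation. \emph{Acta Math.} 177, 1996.

\bibitem{GO} M.~Goldman, F.~Otto. A variational proof of partial regularity for optimal transportation maps. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 53, 2020.

\bibitem{GJ} N.~Gozlan, N.~Juillet. On a mixture of Brenier and Strassen theorems. \emph{Proc. Lond. Math. Soc.} 120, 2020.

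\bibitem{GRST} N.~Gozlan, C.~Roberto, P.-M.~Samson, P.~Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.} 273, 2017.

\bibitem{GS} N.~Gozlan, M.~Sylvestre. Global regularity estimates for optimal transport via entropic regularisation. arXiv:2501.11382.

\bibitem{HN} P.~Hartman, L.~Nirenberg. On spherical image maps whose Jacobians do not change sign. \emph{Amer. J. Math.} 81, 1959.

\bibitem{KM} J.~Kitagawa, R.~J.~McCann. Free discontinuities in optimal transport. \emph{Arch. Ration. Mech. Anal.} 232, 2019.

\bibitem{Lo} G.~Loeper. On the regularity of solutions of optimal transportation problems. \emph{Acta Math.} 202, 2009.

\bibitem{MTW} X.-N.~Ma, N.~S.~Trudinger, X.-J.~Wang. Regularity of potential functions of the optimal transportation problem. \emph{Arch. Ration. Mech. Anal.} 177, 2005.

\bibitem{MR} R.~J.~McCann, A.~Rakshit. Discontinuities in optimal transport between nonconvex domains. arXiv:2611.03950.

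\bibitem{OPR} F.~Otto, M.~Prod'homme, T.~Ried. Variational approach to regularity of optimal transport maps: general cost functions. \emph{Ann. PDE} 7, 2021.

\bibitem{Sa} R.~Sacksteder. On hypersurfaces with no negative sectional curvatures. \emph{Amer. J. Math.} 82, 1960.

\bibitem{Sh} Y.~Shu. From Hopf--Lax formula to optimal weak transfer plan. \emph{SIAM J. Math. Anal.} 52, 2020.

\bibitem{Vi} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Wa} M.~Warren. Regularity for a log-concave to log-concave mass transfer problem with near Euclidean cost. \emph{Comm. Anal. Geom.} 19, 2011.

\end{thebibliography}

\end{document}
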